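# Fourier sampling without log factors: Optimal recovery of piecewise Hölder signals and of images with smooth, separated edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive imaging aims to recover a piecewise smooth function from $m$ Fourier coefficients as accurately as from any other $m$ measurements. Existing guarantees miss this target by logarithmic or algebraic factors. We consider periodic functions of $d\ge2$ variables that are $C^\alpha$ on both sides of a $C^\beta$ edge, where $\alpha,\beta>1$ and the edge has no corners and stays away from itself. An explicit, nonadaptive set of $m$ frequencies yields the $L^2$-error $O(m^{-\min\{\alpha,\beta\}/(2d-2)})$, with a decoder whose point values are computable in polynomial time. If $d=2$ or $\beta\le\alpha$, no continuous encoder has a better rate. In one dimension, for $\alpha>1/2$ and a bounded number of arbitrarily placed jumps, iterative hard thresholding in levels attains the optimal rate $m^{-\alpha}$ from Fourier samples. We also prove a lower bound for every nonadaptive set of frequencies. It shows that Fourier sampling can lose a power of $m$ when $d=3$, or when $d=2$ and two edges may approach each other.

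## 1. Introduction

The sparsity in levels model was developed to explain the success of Fourier sampling in imaging [3]. Adcock, Brugiapaglia and King-Roskamp [1] proved that iterative hard thresholding in levels (IHTL) recovers sparse in levels vectors stably and robustly. They closed by asking for optimal *function* approximation with a computational cost known in advance. This paper answers that question for Fourier samples of piecewise Hölder signals. Its main result is the corresponding theorem for images with smooth, separated edges.

### 1.1. Motivations

In applications such as MRI the device measures Fourier coefficients, and only the frequencies can be chosen. It is therefore important to know whether this restriction costs accuracy.

For piecewise $\alpha$-Hölder functions of one variable, the optimal rate $m^{-\alpha}$ was attained in [2] with specially designed measurements. The bound obtained there for Fourier samples carries logarithmic factors.

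For images the gap is wider. A piecewise $C^2$ image with a $C^2$ edge can be described to accuracy $m^{-1}$ by $m$ parameters [11], whereas $m$ wavelets give only $m^{-1/2}$. Removing logarithms from wavelet-based guarantees is therefore not enough.

### 1.2. Contributions

Theorem 5.1 treats functions that are $C^\alpha$ away from a separated $C^\beta$ edge without corners, for $\alpha,\beta>1$ and $d\ge2$. It gives the rate $m^{-\min\{\alpha,\beta\}/(2d-2)}$ from a deterministic sampling pattern. The edge may have flat parts and the jump across it may vanish. By Theorem 5.3, the rate is optimal among all continuous encoders if $d=2$ or $\beta\le\alpha$.

Theorem 5.2 gives the optimal rate in one dimension using IHTL, for $\alpha>1/2$ and without separation of the jumps.

Theorem 5.4 is a lower bound for nonadaptive Fourier sampling with any decoder. It shows that separation cannot be dropped from Theorem 5.1. It also identifies the exact Fourier rate on the separated class whenever $\alpha\ge d-1$.

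### 1.3. Previous work

Fourier sampling guarantees based on wavelets, total variation or Besov regularity appear in [2, 3, 16, 20]. They contain logarithmic factors, and for images with edges they aim at the wavelet rate.

Curvelets approximate piecewise $C^2$ images with $m$-term error $m^{-1}(\log m)^{3/2}$ [8]. The closest earlier sampling result is due to Kutyniok and Lim [17]. Using shearlets and random sampling, they come within an arbitrarily small power of $m^{-1}$ for edges of nonvanishing curvature. See [4] for a recent comparison of wavelets and shearlets in this setting.

A second line of work recovers jumps algebraically, following Prony and Eckhoff [12, 7]. We borrow from Batenkov [6] the use of the frequencies $\lambda,2\lambda,3\lambda,\ldots$ to locate a jump. A line-by-line extension to two variables, using all coefficients in a box, is given in [18]. Our choice of one-sided polynomials adapts essentially non-oscillatory interpolation with subcell resolution [14, 5]. Theorem 5.3 uses standard arguments [10, 13, 15] and serves as a benchmark.

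### 1.4. Outline

Section 2 recalls the tools for the one-dimensional case, and Section 3 introduces the image model. Section 4 defines the sampling pattern and the decoder. The results are stated in Section 5 and proved in Section 6. Section 7 lists open problems.

### 1.5. Notation

We write $\mathbb T=\mathbb R/\mathbb Z$, $\mathrm e(t)=\exp(2\pi\mathrm it)$, $\hat f(k)=\int f(x)\mathrm e(-k\cdot x)\,dx$ and $\langle u\rangle=1+|u|$. Once a coordinate direction $i$ is fixed, $x=(x',x_i)$ with $x'$ the remaining coordinates.

The $C^\sigma$-norm is the largest of the sup norms of the derivatives of order less than $\lceil\sigma\rceil$ and the $(\sigma-\lceil\sigma\rceil+1)$-Hölder seminorms of those of order $\lceil\sigma\rceil-1$.

We fix an even $C^\infty$ function $0\le\chi\le1$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For vectors, $\chi(\xi)=\prod_j\chi(\xi_j)$. The letter $A$ in an exponent is an arbitrarily large number. Constants in $\lesssim$ and $\asymp$ may depend on $A$, on fixed kernels and on the parameters of the function class. They never depend on $f$, $m$ or the noise.

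## 2. Preliminaries: One-dimensional case

Let $PC^\alpha_{\mathcal N}$ be the set of functions on $[0,1]$ that have at most $\mathcal N$ breakpoints and $C^\alpha$-norm at most one on each piece.

Split the coordinates of $\mathbb C^N$ into consecutive levels with endpoints $\mathbf M$. A vector is $(\mathbf s,\mathbf M)$-sparse if it has at most $s_j$ nonzero entries in level $j$. The constant $\delta_{\mathbf s,\mathbf M}$ of a matrix $\mathsf A$ is the least $\delta$ such that $|\|\mathsf Au\|^2-\|u\|^2|\le\delta\|u\|^2$ for all such vectors. Let $H_{\mathbf s,\mathbf M}$ keep the $s_j$ largest entries in each level. IHTL is the iteration
$$u^{(j+1)}=H_{\mathbf s,\mathbf M}\big(u^{(j)}+\mathsf A^*(b-\mathsf Au^{(j)})\big),\qquad u^{(0)}=0 .$$

**Theorem 2.1** ([1, Theorem 7.4]). *If $\delta_{3\mathbf s,\mathbf M}\le1/2$ and $u$ is $(\mathbf s,\mathbf M)$-sparse, then*
$$\|u^{(j)}-u\|_{\ell^2}\le(\sqrt3/2)^j\|u\|_{\ell^2}+17\|b-\mathsf Au\|_{\ell^2}.$$

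**Theorem 2.2** ([19]). *If $Cs\log^4N\le m'\le N$, then some $m'$ distinct rows of the unitary $N\times N$ Fourier matrix, scaled by $\sqrt{N/m'}$, have one-level constant $\delta_s\le1/2$. A random choice succeeds with high probability.*

## 3. Piecewise Hölder images

**Definition 3.1.** Let $d\ge2$, $\alpha,\beta>1$ and $\rho>0$. The class $\mathcal F$ consists of the real functions $f=f_0+f_1\mathbf 1_{\{\varphi>0\}}$ on $\mathbb T^d$ with
$$\|f_0\|_{C^\alpha},\ \|f_1\|_{C^\alpha},\ \|\varphi\|_{C^\beta}\le1,\qquad|\varphi|+|\nabla\varphi|\ge\rho .$$
The *edge* is $\Gamma=\{\varphi=0\}$, with unit normal $\nu=\nabla\varphi/|\nabla\varphi|$. We write $\mathcal F_q$ for the set of convex combinations of $q$ elements of $\mathcal F$.

The edge may have several components, and $\rho$ keeps them apart. The $q$ edges of a function in $\mathcal F_q$ may be arbitrarily close.

Put $\gamma=\min\{\alpha,\beta\}$ and $n=\lceil\gamma\rceil$. The implicit function theorem and a covering argument give the following facts, uniformly over $\mathcal F$, for each fixed $\kappa>0$.

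* **(G1)** There is $r_\kappa\in(0,1/4)$ with the following property. If $z\in\Gamma$ and $v$ is a unit vector with $|v\cdot\nu(z)|\ge\kappa$, then within $B(z,r_\kappa)$ the set $\{\varphi>0\}$ is one side of a graph in direction $v$. The graph function has $C^\gamma(\mathbb R^{d-1})$-norm $\lesssim1$.
* **(G2)** The $t$-neighbourhood of $\Gamma$ has volume $\lesssim t$.
* **(G3)** For each $i$, the set $\{z\in\Gamma:|\nu_i(z)|\ge\kappa\}$ lies in $N_\kappa$ graphs $\{x_i=h_b(x')\}$, where the $h_b:\mathbb T^{d-1}\to\mathbb T$ have Lipschitz constants $\lesssim1$.

**Definition 3.2.** The error of an encoder $\mathsf E:\mathcal C\to\mathbb C^m$ on a class $\mathcal C$ is $\inf_{\mathsf D}\sup_{f\in\mathcal C}\|f-\mathsf D(\mathsf Ef)\|_{L^2}$, where $\mathsf D$ is an arbitrary map. Its infima over $L^2$-continuous encoders, over bounded linear encoders, and over the encoders $f\mapsto\hat f|_\Omega$ with $\Omega\subset\mathbb Z^d$, $|\Omega|\le m$, are denoted by
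$$E_m^{\rm cont}(\mathcal C)\le E_m^{\rm lin}(\mathcal C)\le E_m^{\rm Fou}(\mathcal C).$$

Up to a factor of two, the error of $\mathsf E$ equals $\sup\{\|f-g\|_{L^2}:f,g\in\mathcal C,\ \mathsf Ef=\mathsf Eg\}$.

## 4. Sampling pattern and algorithm definitions

Fix the constants
$$L=4d(d+3),\qquad\Lambda=5nL,\qquad\kappa=\frac1{8d\Lambda},\qquad D=2nN_\kappa .$$
Let $K$ be a power of $4$ and $M=\sqrt K$. For dyadic $\lambda\le K$ put
$$T_\lambda=D(K/\lambda)^{3/4},\qquad w_\lambda=\tfrac14r_\kappa(\lambda/K)^{2/3}.$$
The pattern consists of a fully sampled centre and a few slabs in each level:
$$\Omega_K=\{|k|_\infty\le M\}\ \cup\ \bigcup_{i=1}^d\ \bigcup_{\lambda=1,2,4,\ldots,K}\ \bigcup_{r=1}^{2n}\big\{|k_i-r\lambda|\le T_\lambda,\ |k'|_\infty\le\Lambda\lambda\big\}.$$
The outermost slabs have bounded thickness, and
$$|\Omega_K|\lesssim K^{d/2}+\sum_\lambda\lambda^{d-1}(K/\lambda)^{3/4}\lesssim K^{d-1}.\tag{4.1}$$

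The decoder works on a partition of $\mathbb T^d$ into cubes of side $\ell=1/\lceil K^{1/2-1/(12n)}\rceil$. It uses the set $\mathcal L$ of dyadic $\lambda$ with $c_*/(4L\ell)\le\lambda\le K$. The constants $c_*$, $C_1$ and $C_2$ are those of Lemmas 6.3, 6.4 and 6.6.

Two families of model sequences are needed. First, $\mathcal E_\lambda$ consists of the sequences
$$s\mapsto\sum_{b=1}^{N_\kappa}\pi_b(s)\,\mathrm e(-st_b),\qquad t_b\in\lambda^{-1}\mathbb Z,$$
where the $\pi_b$ are polynomials of degree less than $n$. Second, for a complex polynomial $P$ of degree less than $n$, let
$$J_\lambda(t,P)=\Big(\mathrm e(-r\lambda t)\sum_{l<n}\frac{P^{(l)}(t)}{(2\pi\mathrm ir\lambda)^{l+1}}\Big)_{r=1}^{2n}.$$
This is the Fourier signature of a jump by $P$ at $t$. As $P$ varies, these vectors form a subspace $V_\lambda(t)$ of $\mathbb C^{2n}$.

> **Function** $\tilde f=\mathrm{Decode}(y)$
>
> **Inputs:** $y\in\mathbb C^{\Omega_K}$.
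>
> **Initialization:** $g(x)=\sum_k\chi(k/M)y_k\mathrm e(k\cdot x)$.
>
> **For each cube $Q$, with centre $z$:**
>
> **1.** Let $v_0=0$ and let $v_1,\ldots,v_d$ be the coordinate vectors. For $0\le i\le d$, let $p_i^\pm$ be the best $L^2$-approximation to $g$ of degree less than $n$ on $B_i^\pm=z\pm L\ell v_i+(d+3)\ell[-1,1]^d$. Put $R_i=\max_\pm\ell^{-d/2}\|g-p_i^\pm\|_{L^2(B_i^\pm)}$. If $R_0\le\max\{C_1\ell^\gamma,\min_{i\ge1}R_i\}$, set $\tilde f=g$ on $Q$. Otherwise choose $i\ge1$ minimizing $R_i$, and apply Steps 2–4 to each line $\{x'\}\times\mathbb T$ that meets $Q$.
>
> **2.** For $\lambda\in\mathcal L$ put $F_\lambda(k)=\sum_{k'}\chi\big(\frac{k'}{\Lambda\lambda}\big)y_{(k',k)}\mathrm e(k'\cdot x')$. For $1\le r\le2n$, let $Z_{\lambda,r}\in\mathcal E_\lambda$ be a least-squares fit to $F_\lambda(r\lambda+s)$, $0\le s<D$.
>
> **3.** Expand the periodized window $W_\lambda(t)=\chi((t-z_i)/w_\lambda)$ as $\sum_sc_s\mathrm e(-st)$. Define $Y_\lambda\in\mathbb C^{2n}$ by
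> $$Y_{\lambda,r}=\sum_{|s|\le T_\lambda}c_sF_\lambda(r\lambda+s)+\sum_{T_\lambda<|s|\le\lambda/2}c_sZ_{\lambda,r}(s).$$
>
> **4.** Choose $\tilde t\in K^{-n}\mathbb Z\cap[z_i-L\ell,z_i+L\ell]$ minimizing
> $$\Phi(t)=\max_{\lambda\in\mathcal L}\Big[\operatorname{dist}(Y_\lambda,V_\lambda(t))-2C_2\big(w_\lambda\lambda^{-\gamma}+\lambda^{1-\gamma}|Y_\lambda|\big)\Big].$$
>
> **Output:** on this line in $Q$, $\tilde f=p_i^+$ where $x_i>\tilde t$, and $\tilde f=p_i^-$ elsewhere.

Ties are broken in a fixed order, and least-squares coefficients are taken of minimal norm. Step 2 is a sparse approximation problem in one level and on one line. It predicts the unsampled coefficients next to a slab.

## 5. Main results

We first state the result for images.

**Theorem 5.1.** *Let $d\ge2$, $\alpha,\beta>1$, $\rho>0$ and $\gamma=\min\{\alpha,\beta\}$. For all sufficiently large $m$ there is $K\asymp m^{1/(d-1)}$ with $|\Omega_K|\le m$ such that the following holds. For every $f\in\mathcal F$ and $\eta\in\mathbb C^{\Omega_K}$, the function $\tilde f=\mathrm{Decode}(\hat f|_{\Omega_K}+\eta)$ satisfies*
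$$\|f-\tilde f\|_{L^2}\lesssim m^{-\frac{\gamma}{2(d-1)}}+\|\eta\|_{\ell^2}^{1/2}+\|\eta\|_{\ell^2}.$$
*Each value $\tilde f(x)$ can be computed in $O(m^C)$ operations, where $C$ depends only on $d,\alpha,\beta,\rho$.*

Here an operation is an arithmetic operation, a comparison, or an evaluation of an elementary function, $\chi$ or $\hat\chi$.

In one dimension, separation is not needed.

**Theorem 5.2.** *Let $\alpha>1/2$ and $\mathcal N\ge0$. For all sufficiently large $m$ there are $\Omega\subset\mathbb Z$ with $|\Omega|\le m$ and a decoder such that, for every $f\in PC^\alpha_{\mathcal N}$ and all data $\hat f|_\Omega+\eta$,*
$$\|f-\tilde f\|_{L^2}\lesssim m^{-\alpha}+\Big(\sum_{k\in\Omega}\langle k/m\rangle^{2\alpha}|\eta_k|^2\Big)^{1/2}.$$
*The decoder runs $O(\log m)$ iterations of IHTL, at a total cost of $O(m^{2\alpha}\log^2m)$ operations.*

The next two results assume $\rho\le\rho_0$, for a suitable $\rho_0(d,\beta)>0$. This ensures that $\mathcal F$ contains enough edges.

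**Theorem 5.3.** *Let $d\ge2$, $\alpha,\beta>1$, $\rho\le\rho_0$, $q\ge1$ and $\sigma=\min\{\frac\alpha d,\frac\beta{2(d-1)}\}$. Then $E_m^{\rm cont}(\mathcal F_q)\gtrsim m^{-\sigma}$. If $\sigma>1/2$, then also $E_m^{\rm lin}(\mathcal F_q)\lesssim m^{-\sigma}$. In one dimension, $E_m^{\rm cont}(PC^\alpha_{\mathcal N})\gtrsim m^{-\alpha}$ for all $\alpha>0$.*

**Theorem 5.4.** *Let $d\ge2$, $\alpha,\beta>1$, $\rho\le\rho_0$ and $q\ge1$. If $\alpha+2q-2\ge d-1$, then*
$$E_m^{\rm Fou}(\mathcal F_q)\gtrsim m^{-\frac1{2(d-1)}\left(1+\frac{\alpha-1}{2q-1}\right)}.$$

Taking $q=1$ and combining Theorems 5.1, 5.3 and 5.4 gives exact orders.

**Corollary 5.5.** *Let $d\ge2$, $\alpha,\beta>1$ and $\rho\le\rho_0$. If $\beta\le\alpha$ or $\alpha\ge d-1$, then*
$$E_m^{\rm Fou}(\mathcal F)\asymp m^{-\gamma/(2d-2)}.$$
*If $\beta\le\alpha$ or $d=2$, then $E_m^{\rm cont}(\mathcal F)$ has the same order.*

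### 5.1. Discussion

The table lists some special cases.

| Class | Best linear encoder | Best nonadaptive Fourier samples |
|---|---|---|
| $PC^\alpha_{\mathcal N}$, $\alpha>1/2$ | $m^{-\alpha}$ | $m^{-\alpha}$ |
| $\mathcal F$, $d=2$ | $m^{-\gamma/2}$ | $m^{-\gamma/2}$ |
| $\mathcal F$, $d=3$, $\alpha=\beta=2$ | $m^{-1/2}$ | $m^{-1/2}$ |
| $\mathcal F$, $d=3$, $\alpha=2$, $\beta=3$ | $m^{-2/3}$ | $m^{-1/2}$ |
| $\mathcal F_2$, $d=2$, $\alpha=\beta=2$ | $m^{-1}$ | $\gtrsim m^{-2/3}$ |

For $d=\alpha=\beta=2$, the error $m^{-1}$ from $m$ fixed Fourier samples is below the $m$-term curvelet bound of [8], even though the curvelets are chosen with full knowledge of $f$.

For $d=2$, the exponent in Theorem 5.4 tends to $1/2$ as $q\to\infty$. Thus, when many edges may cluster, no decoder can improve much on the wavelet rate from nonadaptive Fourier samples.

The decoder of Theorem 5.1 needs the parameters of the class, but not the noise level. It retains the full rate when $\|\eta\|_{\ell^2}\lesssim m^{-\gamma/(d-1)}$. Its constants are large, and we make no claim about practical performance.

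## 6. Proofs

### 6.1. Outline

On a line crossing the edge, the frequencies $\lambda,\ldots,2n\lambda$ locate the jump once it has been isolated by a window (Lemmas 6.3 and 6.6). A compactly supported window involves infinitely many neighbouring frequencies. Sampling enough of them would make the outer slabs thicken as $m$ grows, and this would spoil the rate.

Lemma 6.5 shows that these frequencies can be predicted instead. The prediction error grows polynomially with the distance from the slab, while the window coefficients decay faster than any polynomial. Lemma 6.4 supplies the values of $f$ on the two sides of the edge.

### 6.2. Preliminary lemmas

For $h\in C^\gamma(\mathbb R^{d-1})$ of bounded norm and $\lambda\ge1$, Taylor's theorem gives
$$\lambda h(u/\lambda)=\lambda h(0)+\nabla h(0)\cdot u+\pi_h(u)+O(\lambda^{1-\gamma}\langle u\rangle^n),\tag{6.1}$$
where $\pi_h$ is a polynomial with $\pi_h(0)=0$ and $|\pi_h(u)|\lesssim\lambda^{-1}\langle u\rangle^n$.

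**Lemma 6.1.** *Let $\Theta$ be a Schwartz function on $\mathbb R^d$ with $\hat\Theta$ constant near $0$, and put $\Theta_\lambda=\lambda^d\Theta(\lambda\,\cdot)$.*

*(i) If $|f|\lesssim1$ and $\|f\|_{C^\sigma(B(x,\delta))}\lesssim1$, then*
$$|\Theta_\lambda*f(x)-\hat\Theta(0)f(x)|\lesssim\lambda^{-\sigma}+\langle\lambda\delta\rangle^{-A}.$$

*(ii) Let $f\in\mathcal F$, let $z\in\Gamma$ be nearest to $x$, and put $\delta=|x-z|$. If the line $\mathbb R\nu(z)$ misses $\operatorname{supp}\hat\Theta$, then*
$$|\Theta_\lambda*f(x)|\lesssim\lambda^{-\gamma}+\lambda^{1-\gamma}\langle\lambda\delta\rangle^{-A}.$$

*Proof.* For (i), subtract the Taylor polynomial of $f$ at $x$. All moments of $\Theta$ of positive order vanish. The remainder contributes the first term inside the ball and the second outside it.

For (ii), note that $\hat\Theta(0)=0$. By (i) we may assume that $\delta$ is below a small constant. Move $x$ to the origin and rotate $\nu(z)$ onto the last axis. By (G1), up to an error $O(\lambda^{-A})$ we may replace $f$ by $f_0+f_1\mathbf 1_{\{x_d>h(x')\}}$, where $\nabla h(0)=0$ and $|h(0)|=\delta$. Dropping $f_0$ and replacing $f_1$ by its Taylor polynomial costs $O(\lambda^{-\gamma})$. What remains is
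$$\int G\big(u,\lambda h(u/\lambda)\big)\,du,\qquad G(u,s)=\int_s^\infty\Theta(-u,-t)\,p(u,t)\,dt,$$
where $p$ is a polynomial with bounded coefficients.

Since $\hat\Theta$ vanishes near the last axis, $\int\Theta(u,t)\pi(u)\,du=0$ for every $t$ and every polynomial $\pi$. Hence $\int\partial_s^jG(u,s)\pi(u)\,du=0$ for all $j\ge0$ and all $s$.

For $j\ge1$ the function $\partial_s^jG$ is Schwartz. Therefore $|\partial_s^jG(u,s)|\lesssim\langle u\rangle^{-A}\langle\lambda\delta\rangle^{-A}$ whenever $|s-\lambda h(0)|\lesssim\langle u\rangle^n$. By (6.1), replacing $\lambda h(u/\lambda)$ by $\lambda h(0)+\pi_h(u)$ costs $O(\lambda^{1-\gamma}\langle\lambda\delta\rangle^{-A})$.

Finally, expand $G$ in powers of $\pi_h(u)$. The terms of order less than $n$ integrate to zero, and the remainder contributes $O(\lambda^{-n}\langle\lambda\delta\rangle^{-A})$. ∎

**Lemma 6.2.** *Let $\mathsf S$ be the shift on sequences. If $\prod_{j=1}^D(\mathsf S-\omega_j)Z=0$ with all $|\omega_j|=1$, then*
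$$|Z(s)|\le C_D\langle s\rangle^{D-1}\max_{0\le j<D}|Z(j)|,\qquad s\in\mathbb Z.$$

*Proof.* The case $D=1$ is clear. In general, apply the induction hypothesis to $Z'=(\mathsf S-\omega_D)Z$ and sum the inequality $\big||Z(s+1)|-|Z(s)|\big|\le|Z'(s)|$. ∎

The next lemma bounds the $L^2$-error caused by misplacing a jump. It needs no lower bound on the size of the jump.

**Lemma 6.3.** *There is $c_*=c_*(n)\in(0,1)$ with the following property. Let $P$ have degree less than $n$, let $I$ be the interval between $h$ and $t$, and put $a_\lambda=\sum_l|P^{(l)}(h)|\lambda^{-l}$. Then*

*(i) $|J_\lambda(h,P)|\asymp a_\lambda/\lambda$;*

*(ii) if $\lambda|I|\le c_*$, then $\int_I|P|^2\lesssim a_\lambda\operatorname{dist}(J_\lambda(h,P),V_\lambda(t))$;*

*(iii) if $\lambda|I|\ge c_*/2$, then $a_\lambda^2\lesssim\lambda\int_I|P|^2$.*

*Proof.* Differentiation in $t$ shows that
$$J_\lambda(h,P)_r-J_\lambda(t,P)_r=\int_h^tP(s)\mathrm e(-r\lambda s)\,ds.\tag{6.2}$$
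After translating and rescaling, we may take $t=0$ and $\lambda=1$. Part (i) holds because the matrix $(r^{-l-1})$ has full column rank. Part (iii) is equivalence of norms on polynomials.

For (ii), a Vandermonde system gives a combination $\psi$ of $\mathrm e(-s),\ldots,\mathrm e(-2ns)$ with
$$\psi^{(l)}(0)=0,\qquad\psi^{(n+l)}(0)=\overline{P^{(l)}(0)},\qquad0\le l<n.$$
Write $\psi^{(n)}(s)=\sum_r\tau_r\mathrm e(-rs)$, so that $|\tau|\lesssim a_1$. For any polynomial $\tilde P$ of degree less than $n$,
$$\sum_r\tau_rJ_1(0,\tilde P)_r=\sum_l(-1)^{l+1}\tilde P^{(l)}(0)\,\psi^{(n-l-1)}(0)=0.$$
Thus $\tau$ annihilates $V_1(0)$, and (6.2) gives
$$\Big|\int_IP\psi^{(n)}\Big|\lesssim a_1\operatorname{dist}(J_1(h,P),V_1(0)).$$
On $I$ we have $|\psi^{(n)}-\bar P|\lesssim a_1|I|^n\lesssim|I|\sup_I|P|$, by Markov's inequality for polynomials. Consequently
$$\Big|\int_IP\psi^{(n)}-\int_I|P|^2\Big|\lesssim|I|^2\sup_I|P|^2\lesssim|I|\int_I|P|^2 .$$
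Choosing $c_*$ small proves (ii). ∎

### 6.3. Proving Theorem 5.1 on images

Throughout, $K$ is large. For $\lambda\in\mathcal L$ we have $\lambda\gtrsim1/\ell\ge K^{11/24}$. It follows that
$$T_\lambda\le\lambda/2,\qquad w_\lambda\lambda\gtrsim w_\lambda/\ell\gtrsim K^{7/72},\qquad M\ell\gtrsim K^{1/(12n)}.\tag{6.3}$$
Moreover,
$$\ell^{2\gamma+1}\le K^{-\gamma},\qquad w_\lambda^2\lambda^{1-2\gamma}\lesssim K^{-\gamma}.\tag{6.4}$$
It suffices to check the last bound at the two extreme levels. At $\lambda=K$ it follows from $\gamma>1$. At $\lambda\asymp1/\ell$ the exponent of $K$ is at most $-\frac23+\frac12-\gamma+\frac\gamma{6n}\le-\gamma$.

A star denotes noiseless data, as in $g^*$ and $F_\lambda^*$. For a cube $Q$ with centre $z$, put
$$B_Q=B(z,2L\ell),\qquad\zeta_Q=\ell^{-d/2}\|g-g^*\|_{L^2(B_Q)},\qquad b_Q=\ell^\gamma+\zeta_Q.$$
The ball $B_Q$ contains all the $B_i^\pm$, and $\sum_Q\ell^d\zeta_Q^2\lesssim\|\eta\|_{\ell^2}^2$. Call $Q$ *near* if $\operatorname{dist}(z,\Gamma)\le3L\ell$, and *far* otherwise.

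**Lemma 6.4.** *For a suitable $C_1$, every far cube satisfies $\|f-\tilde f\|_{L^2(Q)}\lesssim\ell^{d/2}(M^{-\gamma}+\zeta_Q)$. Every near cube either satisfies $\|f-\tilde f\|_{L^2(Q)}\lesssim\ell^{d/2}b_Q$ or is* crossed*, which means that Step 1 selects a direction $i\ge1$ and the following hold.*

*(a) In $B(z,r_\kappa/2)$ the edge is a graph $x_i=h(x')$ as in (G1). On lines through $Q$ we have $|h(x')-z_i|\le L\ell$, and $|\nu_i|\ge1/L$ at the crossing point.*

*(b) Let $f^\uparrow,f^\downarrow\in\{f_0,f_0+f_1\}$ be the branches of $f$ above and below the graph. Then $|p_i^+-f^\uparrow|+|p_i^--f^\downarrow|\lesssim b_Q$ on $Q$.*

*Proof.* By Lemma 6.1(i) and (6.3), $|g^*-f|\lesssim M^{-\gamma}\le\ell^\gamma$ at all points at distance at least $\ell/2$ from $\Gamma$.

On a far cube, Taylor's theorem and equivalence of norms show that every $p_i^\pm$ is within $O(b_Q)$ of $f$. They also give $R_0\le\frac12C_1\ell^\gamma+\zeta_Q$ for a suitable $C_1$. If $\tilde f=g$ on $Q$, the claim is clear. Otherwise $R_0>C_1\ell^\gamma$, so $b_Q\lesssim\zeta_Q$ and the claim follows again.

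Now let $Q$ be near, and let $z^*\in\Gamma$ be nearest to $z$. Put
$$\varsigma(x)=\nu(z^*)\cdot(x-z^*)/\ell,\qquad f^+=f_0+f_1,\qquad f^-=f_0.$$
Since $\gamma>1$ and $K$ is large, $\varphi$ and $\varsigma$ have the same sign on $B(z,3L\ell)\cap\{|\varsigma|\ge\frac12\}$. Hence $|g^*-f^\pm|\lesssim\ell^\gamma$ on $B_Q\cap\{\pm\varsigma\ge1\}$.

Some pair of boxes $B_i^\pm$ lies in $\{|\varsigma|\ge1\}$. Indeed, take $i=0$ if $|\varsigma(z)|\ge(d+3)\sqrt d+1$, and otherwise take $i$ with $|\nu_i(z^*)|\ge1/\sqrt d$. Thus $\min_iR_i\lesssim b_Q$. Let $i$ be the index selected in Step 1, with $i=0$ if $\tilde f=g$. Then $R_i\lesssim b_Q$.

Let $c$ be the centre of one of the boxes $B_i^\pm$, and let $p$ be its polynomial. If $\varsigma(c)\ge-(d+1)$, the box contains a ball of radius $\ell/2$ on which $\varsigma\ge1$. Comparing $p$ with a Taylor polynomial of $f^+$ on that ball gives $|p-f^+|\lesssim b_Q$ on $B_Q$. Likewise, $\varsigma(c)\le d+1$ gives $|p-f^-|\lesssim b_Q$. There are three cases.

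1. One centre has $|\varsigma|\le d+1$. Then $|f^+-f^-|\lesssim b_Q$, and both polynomials are within $O(b_Q)$ of $f$ on $Q$.
2. Both centres have $|\varsigma|>d+1$, with the same sign. Then $Q$ lies on that side of $\Gamma$, and the same conclusion holds.
3. Both centres have $|\varsigma|>d+1$, with opposite signs. Then $i\ge1$ and $|\nu_i(z^*)|>(d+1)/L$. On each line through $Q$, the function $\varphi$ changes sign between the heights $z_i\pm L\ell$. Together with (G1) and the uniform continuity of $\nu$, this gives (a) and (b).

The first two cases give $\|f-\tilde f\|_{L^2(Q)}\lesssim\ell^{d/2}b_Q$, where for $i=0$ we also use $R_0\lesssim b_Q$. ∎

Define the ideal windowed data by
$$Y^*_{\lambda,r}=\sum_{s\in\mathbb Z}c_sF^*_\lambda(r\lambda+s),$$
where $F_\lambda^*$ is formed from all Fourier coefficients of $f$. The next lemma is the step that removes the logarithm.

**Lemma 6.5.** *For each $i$ there is a function $\varepsilon_i\ge0$ on $\mathbb T^{d-1}$ with $\int\varepsilon_i\lesssim K^{-\gamma}+\|\eta\|_{\ell^2}$ such that $|Y_\lambda-Y_\lambda^*|\le\varepsilon_i(x')$ for all $x'$, all window centres and all $\lambda\in\mathcal L$.*

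*Proof.* Let $\hat\Theta(\xi)=\chi(\xi'/\Lambda)\theta(\xi_i)$, where $\theta$ is smooth, equals $1$ on $[\frac12,2n+\frac12]$ and is supported in $[\frac14,2n+1]$. Put $v=\Theta_\lambda*f$. Then
$$F^*_\lambda(r\lambda+s)=\int_{\mathbb T}v(x',t)\,\mathrm e(-r\lambda t)\,\mathrm e(-st)\,dt,\qquad|s|\le\lambda/2.\tag{6.5}$$

On $\operatorname{supp}\hat\Theta$ we have $|\xi_i|\ge\kappa|\xi|$. So if the point of $\Gamma$ nearest to $x$ has $|\nu_i|<\kappa$, Lemma 6.1(ii) applies. Otherwise that point lies on a graph from (G3), so that $|x_i-h_b(x')|\lesssim\operatorname{dist}(x,\Gamma)$ for some $b$, and we use Lemma 6.1(i). We can therefore write $v=v^{(0)}+\sum_{b=1}^{N_\kappa}v^{(b)}$ with
$$|v^{(0)}(x)|\lesssim\omega(x):=\lambda^{-\gamma}+\lambda^{1-\gamma}\langle\lambda\operatorname{dist}(x,\Gamma)\rangle^{-A},\qquad|v^{(b)}(x)|\lesssim\langle\lambda|x_i-h_b(x')|\rangle^{-A},$$
distances being taken on the torus. By (G2), the function $\mu_\lambda(x')=\int\omega(x',t)\,dt$ satisfies $\int\mu_\lambda\lesssim\lambda^{-\gamma}$.

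In the part of (6.5) that comes from $v^{(b)}$, expand $\mathrm e(-st)$ to degree $n-1$ about the point of $\lambda^{-1}\mathbb Z$ nearest to $h_b(x')$. The error is $O(|s|^n\lambda^{-n-1})$. This produces $Z^*\in\mathcal E_\lambda$ with
$$|F^*_\lambda(r\lambda+s)-Z^*(s)|\lesssim\mu_\lambda(x')\langle s\rangle^n,\qquad|s|\le\lambda/2.$$

Let $\zeta_\lambda(x')$ be the $\ell^2$-norm of $F_\lambda-F^*_\lambda$ over the indices $k$ sampled in level $\lambda$. Parseval's identity gives $\|\zeta_\lambda\|_{L^2}\le\|\eta\|_{\ell^2}$. Since $Z_{\lambda,r}$ is a best fit, $|Z_{\lambda,r}-Z^*|\lesssim\mu_\lambda+\zeta_\lambda$ for $0\le s<D$. This difference satisfies the hypothesis of Lemma 6.2, because $D=2nN_\kappa$. Hence
$$|Z_{\lambda,r}(s)-F^*_\lambda(r\lambda+s)|\lesssim(\mu_\lambda+\zeta_\lambda)\langle s\rangle^D,\qquad|s|\le\lambda/2.$$

The window coefficients obey $|c_s|\lesssim w_\lambda\langle w_\lambda s\rangle^{-A}$, and $w_\lambda T_\lambda\asymp(K/\lambda)^{1/12}$. For large $A$ this gives
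$$\sum_{|s|>T_\lambda}|c_s|\langle s\rangle^D\lesssim T_\lambda^D(w_\lambda T_\lambda)^{1-A}\lesssim(\lambda/K)^{\gamma+1}.$$
Also $\|c\|_{\ell^2}\lesssim(\lambda/K)^{1/3}$ and $|F_\lambda^*|\lesssim1$. By (6.3), $\sum_{|s|>\lambda/2}|c_s|\lesssim K^{-\gamma-1}$. Altogether,
$$|Y_\lambda-Y^*_\lambda|\lesssim(\lambda/K)^{1/3}\zeta_\lambda+(\lambda/K)^{\gamma+1}\mu_\lambda+K^{-\gamma-1}.$$
Let $\varepsilon_i$ be a constant multiple of the sum of the right-hand sides over $\lambda\in\mathcal L$. After integration in $x'$, the first two terms form geometric series, and the claim follows. ∎

For a line through a crossed cube, let $P$ be the Taylor polynomial of degree $n-1$ of $(f^\uparrow-f^\downarrow)(x',\cdot)$ at $h(x')$. Abbreviate $J_\lambda=J_\lambda(h(x'),P)$.

**Lemma 6.6.** *There is $C_2$ such that, on every line through a crossed cube,*
$$|Y^*_\lambda-J_\lambda|\le C_2\big(w_\lambda\lambda^{-\gamma}+\lambda^{1-\gamma}|J_\lambda|\big),\qquad\lambda\in\mathcal L.$$

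*Proof.* Take $x'=0$ and write $w=w_\lambda$. With $\hat\Psi=\chi(\cdot/\Lambda)$ on $\mathbb R^{d-1}$,
$$Y^*_{\lambda,r}=\int\Psi(u)\,\mathcal I(u/\lambda)\,du,\qquad\mathcal I(x'')=\int_{\mathbb T}f(x'',t)W_\lambda(t)\mathrm e(-r\lambda t)\,dt.$$

*The inner integral.* Let $|x''|\le cw$, with $c$ small. Then the window lies within the graph patch, and $W_\lambda=1$ near $h(x'')$. On the support of the window,
$$f(x'',t)=G(t)+P_{x''}(t)\mathbf 1_{\{t>h(x'')\}},$$
where $P_{x''}$ is the Taylor polynomial of the jump on this line and $\|G\|_{C^\gamma(\mathbb R)}\lesssim1$.

By Lemma 6.1(i), $G$ is uniformly within $O(\lambda^{-\gamma})$ of a bounded function with spectrum in $[-\lambda/4,\lambda/4]$. The window, viewed on $\mathbb R$, is within $O(w(w\lambda)^{-A})$ in $L^1$ of a Schwartz function with spectrum in the same interval. The product of these two approximants is orthogonal to $\mathrm e(r\lambda t)$. So $G$ contributes $O(w\lambda^{-\gamma})$, by (6.3).

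Repeated integration by parts shows that the other term contributes $J_\lambda(h(x''),P_{x''})_r+O((w\lambda)^{-A})$. The region $|u|>cw\lambda$ contributes $O((w\lambda)^{-A})$ to the outer integral. Hence
$$Y^*_{\lambda,r}=\sum_{l<n}(2\pi\mathrm ir\lambda)^{-l-1}\int\Psi(u)\,j_l(u/\lambda)\,\mathrm e\big(-r\lambda h(u/\lambda)\big)\,du+O(w\lambda^{-\gamma}),$$
where $j_l(x'')=\partial_i^l(f^\uparrow-f^\downarrow)(x'',h(x''))$ is bounded in $C^{\gamma-l}$.

*The outer integral.* Use (6.1) and expand $\mathrm e(-r\pi_h(u))$ to order $n-1$. This gives
$$\mathrm e\big(-r\lambda h(u/\lambda)\big)=\mathrm e\big(-r\lambda h(0)-r\nabla h(0)\cdot u\big)\big[\pi(u)+O(\lambda^{1-\gamma}\langle u\rangle^C)\big],$$
where $\pi$ is a polynomial with bounded coefficients and $\pi(0)=1$.

Up to $O(\lambda^{l-\gamma}\langle u\rangle^n)$, the function $j_l(u/\lambda)$ is a polynomial with value $j_l(0)$ at zero. Also $|j_l(u/\lambda)|\lesssim|j_l(0)|+\lambda^{l-1}\langle u\rangle$. So the product of $j_l(u/\lambda)$ and the bracket is a polynomial with value $j_l(0)$ at zero, up to
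$$O\big((\lambda^{l-\gamma}+\lambda^{1-\gamma}|j_l(0)|)\langle u\rangle^C\big).$$

Since $r|\nabla h(0)|\le2nL<\Lambda/2$, the function $\hat\Psi$ equals $1$ near $r\nabla h(0)$. Therefore integration against $\Psi(u)\mathrm e(-r\nabla h(0)\cdot u)$ evaluates every polynomial at zero. Summing over $l$ gives
$$Y^*_\lambda=J_\lambda+O(w\lambda^{-\gamma}+\lambda^{-1-\gamma}+\lambda^{-\gamma}a_\lambda).$$
The claim follows from $w\lambda\ge1$ and Lemma 6.3(i). ∎

**Lemma 6.7.** *On a line through a crossed cube, let $I$ be the interval between $h(x')$ and $\tilde t$. Then*
$$\int_I|f_1(x',t)|^2\,dt\lesssim K^{-\gamma}+\varepsilon_i(x').$$

*Proof.* Put $\varepsilon=\varepsilon_i(x')+K^{-\gamma}$. For large $K$ we have $C_2\lambda^{1-\gamma}\le\frac12$ on $\mathcal L$. Lemmas 6.5 and 6.6 then give
$$|Y_\lambda-J_\lambda|\le2C_2\big(w_\lambda\lambda^{-\gamma}+\lambda^{1-\gamma}|Y_\lambda|\big)+2\varepsilon .$$
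At the grid point $t$ nearest to $h(x')$, (6.2) yields $\operatorname{dist}(J_\lambda,V_\lambda(t))\lesssim K^{-n}$. Hence $\Phi(\tilde t)\le\Phi(t)\le C\varepsilon$. Applying the two lemmas once more, together with Lemma 6.3(i), we obtain
$$\operatorname{dist}(J_\lambda,V_\lambda(\tilde t))\lesssim w_\lambda\lambda^{-\gamma}+\lambda^{-\gamma}a_\lambda+\varepsilon,\qquad\lambda\in\mathcal L.$$

Let $\lambda$ be the largest level with $\lambda|I|\le c_*$. It exists because $|I|\le2L\ell$. Put $X=\int_I|P|^2$. Since $a_\lambda\lesssim1$, Lemma 6.3(ii) gives
$$X\lesssim a_\lambda w_\lambda\lambda^{-\gamma}+a_\lambda^2\lambda^{-\gamma}+\varepsilon.$$
If $\lambda=K$, then $X\lesssim\varepsilon$. Otherwise $\lambda|I|>c_*/2$, so $a_\lambda^2\lesssim\lambda X$ by Lemma 6.3(iii), and
$$X\lesssim\big(X\,w_\lambda^2\lambda^{1-2\gamma}\big)^{1/2}+\lambda^{1-\gamma}X+\varepsilon.$$
The second term is absorbed on the left, and (6.4) again gives $X\lesssim\varepsilon$.

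Finally, $f^\uparrow-f^\downarrow=\pm f_1$ differs from $P$ by $O(\ell^\gamma)$ on $I$. This adds $O(\ell^{2\gamma+1})=O(K^{-\gamma})$. ∎

*Proof of Theorem 5.1.* By (G2) there are $O(\ell^{1-d})$ near cubes. By (G3) and Lemma 6.4(a), a line in direction $i$ meets $O(1)$ cubes that are crossed in direction $i$. On a crossed cube, $|f-\tilde f|\lesssim b_Q+|f_1|\mathbf 1_I$. Summing Lemmas 6.4 and 6.7 over all cubes and lines gives
$$\|f-\tilde f\|_{L^2}^2\lesssim M^{-2\gamma}+\ell^{2\gamma+1}+\|\eta\|_{\ell^2}^2+\sum_{i=1}^d\int(K^{-\gamma}+\varepsilon_i)\lesssim K^{-\gamma}+\|\eta\|_{\ell^2}+\|\eta\|_{\ell^2}^2.$$
By (4.1), we may take $K\asymp m^{1/(d-1)}$.

A point value involves one cube and one line. The integrals in Step 1 are elementary. Step 2 solves at most $2nK^{N_\kappa}$ least-squares problems of fixed size per level. Step 3 consists of sums of length $O(K)$, and Step 4 tests $O(K^n)$ points. The cost is therefore polynomial in $m$. ∎

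### 6.4. Proving Theorem 5.2 on IHTL

Regard $f$ as a function on $\mathbb T$, with at most $\mathcal N+1$ breakpoints. Let $M\asymp m$ be dyadic and put $\theta(\xi)=\chi(\xi/2)-\chi(\xi)$. Let $f_\lambda$ have Fourier coefficients $\theta(k/\lambda)\hat f(k)$. Then $f$ is the sum of its low-pass part, with multiplier $\chi(k/M)$, and of the $f_\lambda$ with dyadic $\lambda\ge M$. We sample the low-pass part fully.

Lemma 6.1(i) gives
$$|f_\lambda(x)|\lesssim\lambda^{-\alpha}+\langle\lambda\delta(x)\rangle^{-A},\tag{6.6}$$
where $\delta(x)$ is the distance to the nearest breakpoint. Hence $\|f_\lambda\|_{L^2}\lesssim\lambda^{-1/2}$, and discarding the levels $\lambda>M^{2\alpha}$ costs $O(M^{-\alpha})$.

For each remaining level put
$$x_\lambda=(4\lambda)^{-1/2}\big(f_\lambda(j/4\lambda)\big)_{j=1}^{4\lambda}.$$
Its unitary discrete Fourier transform lists the coefficients $\theta(k/\lambda)\hat f(k)$. Let $s=\lceil\sqrt M\,\rceil$, and let $u_\lambda$ retain the $s$ entries nearest to the breakpoints. By (6.6), with $A$ large,
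$$\|x_\lambda-u_\lambda\|_{\ell^2}\lesssim\lambda^{-\alpha}+s^{-A}\lesssim\lambda^{-\alpha}.$$

Fix $0<\vartheta<2\alpha-1$ with $\vartheta(2\alpha-1)\le\frac14$, and put $m_\lambda=\lceil M(M/\lambda)^\vartheta\rceil$. Then $m_\lambda\ge M^{3/4}$ and $\sum_\lambda m_\lambda\lesssim M$. So at most $m$ samples are used if $M/m$ is small.

Theorem 2.2 provides subsampled Fourier matrices $\mathsf A_\lambda$ with $m_\lambda$ rows such that $\delta_{3s}\le\frac12$ and
$$\|\mathsf A_\lambda\|^2=4\lambda/m_\lambda\lesssim(\lambda/M)^{1+\vartheta}.$$
Their direct sum satisfies $\delta_{3\mathbf s,\mathbf M}\le\frac12$ with $\mathbf s=(s,\ldots,s)$.

Run IHTL on the data $\sqrt{4\lambda/m_\lambda}\,\theta(k/\lambda)y_k$. By Theorem 2.1, after $O(\log m)$ iterations the squared distance from $(x_\lambda)_\lambda$ is at most a constant times
$$M^{-2\alpha}+\sum_\lambda(\lambda/M)^{1+\vartheta}\Big(\lambda^{-2\alpha}+\sum_{\lambda/2<|k|<2\lambda}|\eta_k|^2\Big)\lesssim m^{-2\alpha}+\sum_k\langle k/m\rangle^{2\alpha}|\eta_k|^2.$$
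Transform each level back and keep only the frequencies $\lambda/2<|k|<2\lambda$. Each frequency then occurs in at most two levels, so the error bound follows. An iteration consists of fast Fourier transforms and sorts of total length $O(m^{2\alpha})$, which gives the stated cost. ∎

### 6.5. Proving Theorem 5.3 on general encoders

Let $N\ge4m$ with $N\asymp m$. Evaluating real polynomials of degree at most $2m$ at $N$ points gives a subspace of $\mathbb R^N$ of dimension $2m+1$ whose nonzero vectors have at most $2m$ zeros. Dilate its unit sphere and clip the coordinates to $[-1,1]$. By compactness, a large dilation yields a continuous odd map $c:S^{2m}\to[-1,1]^N$ whose values have at least $N/2$ entries equal to $\pm1$.

For any $L^2$-continuous family $f_c$ and any continuous encoder $\mathsf E$, the Borsuk–Ulam theorem now gives such a $c$ with $\mathsf Ef_c=\mathsf Ef_{-c}$. We apply this to two families, scaled by small constants.

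1. Let $f_c=\delta^\alpha\sum_jc_j\phi((x-x_j)/\delta)$, with disjoint smooth bumps and $\delta\asymp N^{-1/d}$. Then $\|f_c-f_{-c}\|_{L^2}\gtrsim m^{-\alpha/d}$. This also covers $d=1$.
2. Let $h_c=\delta^\beta\sum_jc_j\phi((x'-x_j')/\delta)$ with $\delta\asymp N^{-1/(d-1)}$, and let $f_c$ be the indicator of $\{\sin2\pi(x_d-h_c(x'))>0\}$. Then $\|f_c-f_{-c}\|^2_{L^2}\gtrsim m^{-\beta/(d-1)}$.

This proves the lower bounds.

For the upper bound, use (G1) on a fixed grid of small cubes together with the entropy bounds for Hölder balls [15]. They show that $\mathcal U=\mathcal F_q-\mathcal F_q$ has $L^2$-metric entropy $O(t^{-1/\sigma})$ at scale $t$.

Given $\delta>0$, choose a finite-rank orthogonal projection $\Pi$ with $\|u-\Pi u\|\le\delta$ on $\mathcal U$. The set
$$\{\Pi u/\|\Pi u\|:u\in\mathcal U,\ \|\Pi u\|\ge\delta\}$$
has entropy $O((t\delta)^{-1/\sigma})$. Since $\sigma>\frac12$, Dudley's inequality [9] bounds its Gaussian width by $C\delta^{-1/(2\sigma)}$. By Gordon's theorem [13], a subset of the sphere of width $w$ misses some subspace of codimension $m$ once $m\ge C(w^2+1)$. Thus, with $\delta\asymp m^{-\sigma}$, there are $m$ linear measurements that determine every $f\in\mathcal F_q$ to within $2\delta$. ∎

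### 6.6. Proving Theorem 5.4 on the limits of Fourier sampling

Adjoin $-\Omega$ to $\Omega$, so that $|\Omega|\le2m$. Put $N=2q-1$ and $p=\alpha+N-1\ge d-1$.

Fix a smooth domain in $B(0,1/4)$ that coincides with a half-space near the origin. Its rotations and small translations are admissible sets $\{\varphi>0\}$ if $\rho\le\rho_0$. Let $\phi$ be a smooth bump that equals $1$ near $0$ and has sufficiently small support. For a unit vector $\theta$ and small $\delta>0$ put
$$u(x)=\phi(x)U(x\cdot\theta),\qquad U(t)=\sum_{j=0}^N(-1)^j\binom Nj\mathbf 1_{\{t>j\delta\}}.$$
The function $U$ has compact support, and
$$|\hat U(\xi)|=\frac{|1-\mathrm e(-\delta\xi)|^N}{2\pi|\xi|}\lesssim\delta^N|\xi|^{N-1}.$$
Since $\hat u(k)=\int\hat U(\xi)\hat\phi(k-\xi\theta)\,d\xi$, it follows that
$$|\hat u(k)|\lesssim\delta^N\langle k\rangle^{N-1}\langle\operatorname{dist}(k,\mathbb R\theta)\rangle^{-A}.$$
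The real trigonometric polynomial $v=\sum_{k\in\Omega}\hat u(k)\mathrm e(k\cdot x)$ therefore satisfies
$$\|v\|_{C^\alpha}\lesssim\delta^NS(\theta),\qquad S(\theta)=\sum_{k\in\Omega}\langle k\rangle^p\langle\operatorname{dist}(k,\mathbb R\theta)\rangle^{-pd/(d-1)}.$$

Draw $\theta$ uniformly from the sphere. Then $\mathbb P(\operatorname{dist}(k,\mathbb R\theta)\le t)\lesssim(t/|k|)^{d-1}$ for $k\ne0$. As $(d-1)/p\le1$,
$$\mathbb E\,S(\theta)^{(d-1)/p}\le\sum_{k\in\Omega}\langle k\rangle^{d-1}\,\mathbb E\langle\operatorname{dist}(k,\mathbb R\theta)\rangle^{-d}\lesssim m.$$
Fix $\theta$ with $S(\theta)\lesssim m^{p/(d-1)}$. Take $\delta=c\,m^{-p/(N(d-1))}$, with $c$ so small that $\|v\|_{C^\alpha}\le1$.

The function $u$ has $q$ terms with $j$ even and $q$ terms with $j$ odd. So a small constant multiple of $u-v$ is a difference of two elements of $\mathcal F_q$. Its Fourier coefficients vanish on $\Omega$.

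Near the origin, $u=0$ for $-\delta<x\cdot\theta<0$ and $u=1$ for $0<x\cdot\theta<\delta$. The Lipschitz function $v$ varies by only $O(\delta)$ across these two slabs. Hence $\|u-v\|_{L^2}^2\gtrsim\delta$. Since $p/N=1+(\alpha-1)/(2q-1)$, the theorem follows. ∎

## 7. Open problems

Theorem 5.1 excludes corners and junctions. Theorem 5.4 shows that nearby parallel edges are a real obstruction. Edges that meet at a positive angle occupy different directions in frequency, so the optimal rate may survive for them.

The exact Fourier rate is not determined here for $\mathcal F_q$ with $q\ge2$, nor for $\mathcal F$ when $\alpha<\min\{\beta,d-1\}$. The lower bound also leaves open whether adaptively chosen frequencies can close the gaps in Section 5.1.

Finally, the decoder for images uses exhaustive local searches, and the degree of its running time depends on the class. An iterative decoder with the same error and nearly linear cost would be a natural next step towards practical use.

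## References

[1] B. Adcock, S. Brugiapaglia and M. King-Roskamp. The benefits of acting locally: Reconstruction algorithms for sparse in levels signals with stable and robust recovery guarantees. arXiv:2006.13389, 2020.

[2] B. Adcock, S. Brugiapaglia and M. King-Roskamp. Do log factors matter? On optimal wavelet approximation and the foundations of compressed sensing. *Found. Comput. Math.*, 22, 2022.

[3] B. Adcock, A. C. Hansen, C. Poon and B. Roman. Breaking the coherence barrier: A new theory for compressed sensing. *Forum Math. Sigma*, 5, 2017.

[4] G. S. Alberti, A. Felisi and I. Güleken. On the sample complexity of Fourier compressed sensing: wavelets versus shearlets. arXiv:2607.20020, 2026.

[5] F. Aràndiga, A. Cohen, R. Donat and N. Dyn. Interpolation and approximation of piecewise smooth functions. *SIAM J. Numer. Anal.*, 43, 2005.

[6] D. Batenkov. Complete algebraic reconstruction of piecewise-smooth functions from Fourier data. *Math. Comp.*, 84, 2015.

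[7] D. Batenkov and Y. Yomdin. Algebraic Fourier reconstruction of piecewise smooth functions. *Math. Comp.*, 81, 2012.

[8] E. J. Candès and D. L. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.*, 57, 2004.

[9] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1, 1967.

[10] R. A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.

[11] D. L. Donoho. Sparse components of images and optimal atomic decompositions. *Constr. Approx.*, 17, 2001.

[12] K. S. Eckhoff. Accurate reconstructions of functions of finite regularity from truncated Fourier series expansions. *Math. Comp.*, 64, 1995.

[13] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317. Springer, 1988.

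[14] A. Harten. ENO schemes with subcell resolution. *J. Comput. Phys.*, 83, 1989.

[15] A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

[16] F. Krahmer and R. Ward. Stable and robust sampling strategies for compressive imaging. *IEEE Trans. Image Process.*, 23, 2014.

[17] G. Kutyniok and W.-Q Lim. Optimal compressive imaging of Fourier data. *SIAM J. Imaging Sci.*, 11, 2018.

[18] M. Levinov, Y. Yomdin and D. Batenkov. Algebraic reconstruction of piecewise-smooth functions of two variables from Fourier data. Preprint, 2025.

[19] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61, 2008.

[20] J. W. Siegel. Nearly optimal bounds on the Fourier sampling numbers of Besov spaces. Preprint, 2025.
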